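# An Integrability Criterion for Exact Moment Representation in Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exactness of Lasserre's moment relaxation at degenerate minimizers. Let $S$ be a compact basic semialgebraic set of dimension $n$ whose active constraints have independent gradients, and let $f$ be a polynomial with minimum $f^*$ and finitely many minimizers on $S$. We use the relaxation associated with the preordering, and we integrate against the volume of $S$ divided by the square root of the product of the inequality constraints.

We prove that if $(f-f^*)^{-(n/2-1)}$ is integrable, then exactness, finite convergence and the existence of a sum of squares certificate are all equivalent to a single ideal membership. If $(f-f^*)^{-(n/2-6/7)}$ is integrable, this membership is automatic and the relaxation is exact. Both exponents are optimal for every $n\ge3$. The same results hold for the quadratic module when it is Archimedean and, at each minimizer, at most one active inequality has a zero multiplier. The proofs rest on a criterion for analytic germs, obtained from the geometry of rational double points, whose homogeneous case is Hilbert's theorem of 1888.

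## 1 Introduction

Consider real polynomials $f$, $\mathbf g=g_1,\dots,g_s$ and $\mathbf h=h_1,\dots,h_r$ in $n+r$ variables $\mathbf X$, and the problem
$$f^*=\min_{x\in S}f(x),\qquad S=\{x\in\mathbb R^{n+r}: g_i(x)\ge0,\ h_j(x)=0\}.\tag{1}$$

For a finite list $\mathbf p$ of polynomials, the quadratic module $\mathcal Q(\mathbf p)$ consists of the sums $s_0+\sum s_ip_i$, where the $s_i$ are Sums of Squares (SoS). Bounding the degree of each term by $d$ gives $\mathcal Q_d(\mathbf p)$, whose dual cone is $\mathcal L_d(\mathbf p)$. The Moment Matrix (MoM) relaxation of order $d$, due to Lasserre [Las01], is
$$f^*_{\mathrm{MoM},d}=\inf\{\langle\sigma|f\rangle:\sigma\in\mathcal L_{2d}(\mathbf p),\ \langle\sigma|1\rangle=1\}.\tag{2}$$
The usual choices are $\mathbf p=(\mathbf g,\pm\mathbf h)$ and $\mathbf p=(\Pi\mathbf g,\pm\mathbf h)$. Here $\Pi\mathbf g$ lists the products $g_A=\prod_{i\in A}g_i$, so the second choice gives the preordering.

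**Definition 1.1** ([BM20]). The MoM relaxation has *finite convergence* if $f^*_{\mathrm{MoM},d}=f^*$ for large $d$. It is *exact* if moreover, for every $k$ and all large $d$, each minimizer of (2) agrees in degree $\le k$ with a probability measure on $S$.

Baldi and Mourrain [BM20], building on Marshall [Mar06] and Nie [Nie14], proved exactness for Archimedean quadratic modules under the Boundary Hessian Conditions (BHC). These conditions ask the minimizers to be nondegenerate. We show that for degenerate minimizers exactness is governed, in a range that we determine, by the size of the set of near-minimizers. Throughout we assume:

**(R)** $S$ is nonempty and compact, the gradients of the active constraints are linearly independent at every point of $S$, and $f$ has finitely many minimizers on $S$.

Thus $S$ is a manifold with corners of dimension $n$.

**Definition 1.2.** Let $d\mu=(g_1\cdots g_s)^{-1/2}\,d\mathrm{vol}_n$ on $S$. *Condition* $(I_\lambda)$ is
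$$\int_S(f-f^*)^{-\lambda}\,d\mu<\infty .$$

It holds as soon as $\mu\{f\le f^*+\varepsilon\}=O(\varepsilon^{\lambda'})$ for some $\lambda'>\lambda$. If all minimizers are nondegenerate, it holds for every $\lambda<n/2$.

**Definition 1.3.** For $A\subset\{1,\dots,s\}$, let $J_A$ be the ideal of polynomials $a$ such that $g_Aa^2\le C(f-f^*)$ on $S$ for some constant $C$. With $\mathcal I(S)$ the vanishing ideal of $S$, put
$$\mathcal D(f)=\mathcal I(S)+\sum_A g_AJ_A^2 .$$

Each term of an SoS certificate is at most $f-f^*$ on $S$. So a certificate can exist only if $f-f^*\in\mathcal D(f)$. This membership asks for a representation of the same shape, but allows arbitrary quadratic forms in place of sums of squares. Our results for the preordering are as follows.

- Under $(I_{n/2-1})$, the condition $f-f^*\in\mathcal D(f)$ is necessary and sufficient for exactness (Theorem 3.1).
- Under $(I_{n/2-6/7})$, the relaxation is always exact (Theorem 3.2).
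- For $n\ge3$, neither exponent can be lowered, even on a ball (Section 4).

They also hold for the quadratic module under the hypotheses of Theorem 3.3. The first exponent has a classical meaning. For a positive definite form $P$ of degree $2d$ in $n$ variables, $P^{-(n/2-1)}$ is locally integrable exactly when $d(n-2)<n$. These are the cases $n\le2$, $d=1$ and $(n,2d)=(3,4)$ of Hilbert's theorem [Hil88].

Several earlier results go beyond BHC. Nonnegative analytic germs in two variables are SoS [BR75], and Scheiderer proved global versions on surfaces [Sch06]. Zero sets that are local complete intersections are treated in [BSS12], under a Hessian condition in the normal directions. Sekiguchi [Sek15] gave sufficient conditions in terms of Newton diagrams, and [DL26] assumes hidden convexity. Benoist [Ben22] treated polynomials of degree four in three variables, and used squares of ideals as obstructions. To our knowledge, no criterion based on integrability was known. We do not treat infinite sets of minimizers, for which [Ben22] exhibits obstructions that are invisible in the completed local rings.

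Two ingredients are borrowed. The extreme ray argument of Section 2.3 is that of Blekherman, Smith and Velasco [BSV16]. Proposition 2.4(a) follows the method of Lipman and Teissier [LT81]; see also [Hyr01]. The new steps are the passage from real integrability to rational double points, the control of the real points of the blow-up, and the determination of the second threshold.

Section 2 contains the local theory. Section 3 applies it to problem (1), and Section 4 gives the examples.

## 2 Geometry of Degenerate Minima

Let $R=\mathbb R\{x_1,\dots,x_n\}$ be the ring of real analytic germs, with maximal ideal $\mathfrak m$. Inequalities are understood near the origin, and at real points unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide positive constants, and $|\mathbf a|^2=\sum|a_i|^2$.

We call $f\in R$ *positive* if $f(0)=0$ and $f>0$ elsewhere. We then put
$$J(f)=\{a\in R:a^2\lesssim f\}.$$
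By the Łojasiewicz inequality this ideal is $\mathfrak m$-primary. In particular it is generated by polynomials.

**Theorem 2.1.** *Let $f\in R$ be positive, with $f^{-(n/2-1)}$ integrable near the origin. The following are equivalent:*

1. *$f$ is a sum of squares in $R$;*
2. *$f\in J(f)^2$;*
3. *there are $a_1,\dots,a_k\in J(f)$ such that $|f|\lesssim|\mathbf a|^2$ near the origin of $\mathbb C^n$.*

**Theorem 2.2.** *Let $f\in R$ be positive, with $f^{-(n/2-6/7)}$ integrable near the origin. Then $f$ is a sum of squares in $R$.*

The implications $1\Rightarrow2\Rightarrow3$ are clear. For the rest we reduce to three variables. By the splitting lemma, in suitable coordinates
$$f=|y|^2+f_0(x_1,\dots,x_{n'}),$$
where $f_0$ is positive of order at least $4$, or $n'=0$. If $n'\le2$, then $f_0$ is SoS by [BR75], and we are done.

Suppose $n'\ge3$. Integrating over $\{|y|^2\le f_0\}$ shows that integrability of $f^{-(n/2-\delta)}$ implies that of $f_0^{-(n'/2-\delta)}$. Here $\delta\le1$ and $f_0\lesssim|x|^4$, so $2n'-4<n'$, that is, $n'=3$. Condition 3 passes from $f$ to $f_0$ by restriction.

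*In the rest of this section we therefore assume that $n=3$ and that $f$ has order at least $4$.* The two exponents become $1/2$ and $9/14$.

### 2.1 Rational double points

**Lemma 2.3.** *Let $b_1,\dots,b_l\in\mathfrak m^2$ be polynomials generating an $\mathfrak m$-primary ideal, with $|\mathbf b|^{-1}$ integrable. For almost every $\tau\in\mathbb R^l$, the complex surface defined by $b_\tau=\sum\tau_ib_i$ has a rational double point at the origin. If moreover $0$ is an isolated real zero of $b_\tau$, then $b_\tau=\pm(x^2+y^2+z^{2j})$ in real analytic coordinates.*

*Proof.* Let $B_\rho$ be the real ball of radius $\rho$, and put
$$\delta(\tau)=\lim_{\rho\to0}\ \liminf_{\varepsilon\to0}\ \varepsilon^{-1}\,\mathrm{vol}\{x\in B_\rho:|b_\tau(x)|\le\varepsilon\}.$$
For a standard Gaussian $\tau$, the probability that $|b_\tau(x)|\le\varepsilon$ is at most $\varepsilon/|\mathbf b(x)|$. By Fubini's theorem and Fatou's lemma, $\mathbb E\,\delta\le\int_{B_\rho}|\mathbf b|^{-1}$ for every $\rho$. Hence $\delta(\tau)=0$ almost surely. By Bertini's theorem, $b_\tau$ also has an isolated singularity almost surely. Fix such a $\tau$.

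Suppose that, in some real coordinates and for some positive weights $\omega_i$ with sum $\kappa$, the weighted order of $b_\tau$ is at least $\kappa$. Then $|b_\tau|\lesssim\varepsilon^\kappa$ on the box $|x_i|\le\varepsilon^{\omega_i}$, whose volume is $\asymp\varepsilon^\kappa$. This contradicts $\delta(\tau)=0$.

We now use the recognition of simple singularities [GLS07, §I.2.4]. The weights $(1,1,1)$ show that $b_\tau$ has order $2$. If its Hessian has rank at least $2$, then $b_\tau=\pm x^2\pm y^2\pm z^j$, of type $A$. Otherwise $b_\tau=\pm x^2+g(y,z)$, and the weights $(2,1,1)$ show that $g$ has order $3$.

If the cubic part of $g$ is not a cube, the type is $D$. If it is a cube, we may take it to be $y^3$. The weights $(3,2,1)$ show that one of $z^4,yz^3,z^5$ occurs in $g$, and the type is $E$. In types $D$ and $E$ the germ $g$ changes sign, which gives the last assertion. ∎

### 2.2 The blow-up and its real points

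We identify $\mathfrak m$-primary ideals of $R$ with conjugation-stable ideals of the algebraic local ring of $\mathbb C^3$ at the origin. All schemes below lie over this local ring. A bar denotes integral closure. An ideal $K\subset J$ is a *reduction* of $J$ if it generates $J\mathcal O_B$ on the blow-up $B$ of $J$.

**Proposition 2.4.** *Let $J=(\mathbf a)\subset\mathfrak m^2$ be $\mathfrak m$-primary. Assume that $|\mathbf a|^{-1}$ is integrable, and that $J$ contains every $b\in R$ with $|b|\lesssim|\mathbf a|$. Then:*

*(a) all powers of $J$ are integrally closed, $KJ=J^2$ for every reduction $K\subset R$ of $J$, and $B$ is normal and Cohen–Macaulay;*

*(b) every real point of $B$ above the origin is a limit of points of $\mathbb R^3\setminus\{0\}$.*

*Proof of (a).* The real and imaginary parts of an element of $\overline J$ are $\lesssim|\mathbf a|$, so $\overline J=J$. Let $Y\to B$ be a resolution and $L=J\mathcal O_Y$. Then $H^0(Y,L^j)=\overline{J^j}$. Since the base is smooth, $H^1(Y,\mathcal O_Y)=0$.

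Polynomial generators $\mathbf b$ of $K$ satisfy $|\mathbf b|\asymp|\mathbf a|$. Take three general real linear combinations $b,b',b''$ of them. As sections of $L$ they have no common zero, since the fibre above the origin has dimension $2$.

By Bertini's theorem and Lemma 2.3, the divisor $Z\subset Y$ of the section $b$ is a resolution of a rational double point. Thus $H^1(Z,\mathcal O_Z)=0$. The fibres of $Z$ have dimension at most $1$ and $L$ is globally generated, so $H^1(Z,L^j)=0$ for all $j\ge0$. For $j\ge1$ consider
$$0\to L^{j-1}\xrightarrow{\,b\,}L^j\to L^j|_Z\to0,$$
$$0\to L^{j-1}|_Z\to (L^j|_Z)^{\oplus2}\xrightarrow{(b',b'')}L^{j+1}|_Z\to0 .$$
By induction, the first sequence gives $H^1(Y,L^j)=0$. It also shows that sections of $L^j|_Z$ lift to $Y$. The second sequence then gives
$$\overline{J^{j+1}}=(b,b',b'')\,\overline{J^j}\qquad(j\ge1).$$
Hence $\overline{J^j}=J^j$ and $KJ=J^2$, and $B$ is normal. Since $J^2=(b,b',b'')J$, the associated graded ring of $J$ is Cohen–Macaulay by [VV78]. Therefore so is $B$.

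*Proof of (b).* A real point $p$ above the origin is given by a nonzero real linear form on $J/\mathfrak mJ$. Let $K\subset J$ be its kernel, with polynomial generators $\mathbf b$. Then $K\supset\mathfrak mJ$, and $p$ is the only common zero of $K$ as a family of sections of $J\mathcal O_B$.

Suppose that $p$ is not a limit of points of $\mathbb R^3\setminus\{0\}$. By compactness $|\mathbf b|\asymp|\mathbf a|$ at real points, so Lemma 2.3 applies to $\mathbf b$.

*Step 1. For a set of $\tau$ of positive measure, the real zeros of $b_\tau$ accumulate at $0$.* Assume not, and take a general $b=b_\tau$ with an isolated real zero. We may write $b=\pm(x^2+y^2+z^{2j})$.

Take a smooth modification of $\mathbb C^3$, defined over $\mathbb R$, on which $K$ becomes invertible. By Bertini's theorem, the zero set of the section $b$ is smooth and has no exceptional component. A real point of it above the origin would give real zeros of $b$ accumulating at $0$. So there is no such point, and $|b|\asymp|\mathbf b|$.

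The germs $xy$ and $x^2-y^2$ are $\lesssim|b|$, so they lie in $J$. As $K$ has codimension one in $J$, it contains a nonzero linear combination $b'$ of them. Write $b'=b_{\tau_0}+o(|b|)$. On each small circle around $0$ in the plane $z=0$, the ratio $b'/b$ takes a fixed positive value and a fixed negative value. Hence $b_\tau$ changes sign on these circles for all $\tau$ close to $\tau_0$. This is a contradiction.

*Step 2.* Choose a general $b=b_\tau$ whose real zeros accumulate at $0$. Let $Z\subset B$ be the divisor of the section $b$. It contains $p$ and has no exceptional component. It is Cohen–Macaulay by (a), and normal away from $p$ by Bertini's theorem. By Serre's criterion it is normal.

Let $Z'\to Z$ be a resolution defined over $\mathbb R$. It also resolves the rational double point $\{b=0\}$. So the fibre $E\subset Z'$ above the origin is a tree of smooth rational curves [Art66]. By the choice of $b$, this tree contains a real point $e$.

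The fibre $E_p\subset E$ above $p$ is connected by Zariski's main theorem, and it is stable under conjugation. We claim that it contains a real point. This is clear if $E_p$ is a point or contains $e$. Otherwise, the unique shortest chain of curves from $e$ to $E_p$ meets $E_p$ in a single point. By uniqueness this point is fixed by conjugation.

Since $Z'$ is smooth, a real point of $E_p$ is a limit of real points of $Z'\setminus E$. These are points of $\mathbb R^3\setminus\{0\}$, contrary to the assumption on $p$. ∎

### 2.3 Proof of Theorem 2.1

Assume condition 3. We may suppose that $\mathbf a$ generates $J=J(f)$. Then $f\asymp|\mathbf a|^2$ at real points, so Proposition 2.4 applies. The complex inequality says that $f$ is integral over $J^2$. Hence $f\in J^2$.

Put $V_1=J/\mathfrak mJ$ and $V_2=J^2/\mathfrak mJ^2$. Let $\Sigma\subset V_2$ be the cone of sums of squares of elements of $V_1$. It suffices to show that the class of $f$ is interior to $\Sigma$. Indeed, we then have $f=\mathbf a^TM\mathbf a$ with $M$ symmetric over $R$ and $M(0)$ positive definite. The Cholesky factorization of $M$ writes $f$ as a sum of squares.

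Suppose that the class of $f$ is not interior. The dual cone of $\Sigma$ is closed and pointed, so it has an extreme ray $\mathbb R_{\ge0}\varphi$ with $\varphi(f)\le0$. Let $W\subset V_1$ be the kernel of the positive semidefinite form $(a,b)\mapsto\varphi(ab)$. If a linear form $\psi$ on $V_2$ vanishes on $WV_1$, then $\varphi\pm\varepsilon\psi$ are positive semidefinite for small $\varepsilon$. By extremality, $\psi$ is a multiple of $\varphi$.

Let $K\subset J$ be the preimage of $W$. Since $\varphi$ vanishes on $KJ$, we have $KJ\neq J^2$. By Proposition 2.4(a), $K$ is not a reduction. It therefore has a common zero $p\in B$, which lies above the origin because $K\supset\mathfrak mJ$.

Evaluation at $p$ gives nonzero maps $\ell:V_1\to\mathbb C$ and $\psi:V_2\to\mathbb C$, with $\ell(W)=0$ and $\psi(ab)=\ell(a)\ell(b)$. Both $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ are multiples of $\varphi$. So $\varphi$ has rank one and $p$ is real. After rescaling, $\ell$ is real and $\varphi=\psi$.

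By Proposition 2.4(b), $p$ is the limit of points $x^{(\nu)}\in\mathbb R^3\setminus\{0\}$. Writing $f$ as a quadratic form in $\mathbf a$, we obtain
$$\frac{\varphi(f)}{\sum_i\ell(a_i)^2}=\lim_{\nu}\frac{f(x^{(\nu)})}{|\mathbf a(x^{(\nu)})|^2}>0 .$$
This contradicts $\varphi(f)\le0$. ∎

### 2.4 Proof of Theorem 2.2

Assume that $f^{-9/14}$ is integrable. We verify condition 3 of Theorem 2.1.

We use four *models*. Each consists of a graded ring $\mathcal R$ containing a variable $t$ of degree $-1$, a map $\nu:\operatorname{Spec}\mathcal R\to\mathbb A^3$, and two integers $m<\kappa$.

- In models I–III, $\mathcal R=\mathbb R[x,y,z,t]$ and $\nu=(t^{\omega_1}x,t^{\omega_2}y,t^{\omega_3}z)$.
- In model IV, $\mathcal R=\mathbb R[x,y,z,w,t]/(c-tw)$ and $\nu=(tx,ty,tz)$. Here $c(x,y,z)$ is a nondegenerate indefinite quadratic form and $\deg w=3$.

| Model | Degrees $\omega$ of $x,y,z$ | $m$ | $\kappa$ | $\frac{\kappa+1}{2m+2}$ |
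|---|---|---|---|---|
| I | $1,1,1$ | 2 | 3 | $2/3$ |
| II | $2,1,1$ | 3 | 4 | $5/8$ |
| III | $3,3,2$ | 6 | 8 | $9/14$ |
| IV | $1,1,1$ | 3 | 4 | $5/8$ |

In each model $G=\mathcal R/(t)$ is Cohen–Macaulay of dimension $3$, and its top local cohomology lies in degrees $\le-\kappa$. The grading defines an action of $\mathbb C^*$ that leaves $\nu$ invariant. Every element of $\mathcal R_m$ is $t^{-m}\nu^*a$ for some polynomial $a$.

A model is *adapted* if $F=t^{-2m}\nu^*f$ is analytic along $t=0$. Its restriction $q\in G_{2m}$ to $t=0$ is then nonnegative. By a *zero* we mean the orbit of a nonzero real zero $p$ of $q$.

Near $p$, fix the value of one nonzero coordinate among $x,y,z$. This defines a smooth *slice*, with local coordinates $(t,u,v)$ and local ring $\mathcal O_p=\mathbb R\{t,u,v\}$. On the slice, $\nu$ is injective for $t>0$, with Jacobian $\asymp t^{\kappa-1}$.

**Lemma 2.5.** *After a linear change of coordinates, there is an adapted model in which $q$ has finitely many zeros and a nonzero Hessian in $(u,v)$ at each of them.*

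*Proof.* Suppose that in an adapted model $q$ has infinitely many zeros, or a zero with vanishing Hessian. On some slice, $q$ then vanishes along an arc, or to order at least $4$ at a point. In both cases $\{q\le\varepsilon^2\}$ has area $\gtrsim\varepsilon$.

Since $F\ge0$, we have $F(t,\cdot)\le F(t,\cdot)+F(-t,\cdot)\le2q+O(t^2)$. The image under $\nu$ of $\{\varepsilon\le t\le2\varepsilon,\ q\le\varepsilon^2\}$ thus has volume $\gtrsim\varepsilon^{\kappa+1}$, and $f\lesssim\varepsilon^{2m+2}$ on it. The integral of $f^{-9/14}$ over this set must tend to $0$. Hence $9/14<(\kappa+1)/(2m+2)$, which happens only in model I.

It remains to show that another model is adapted whenever model I fails. Let $f_j$ be the homogeneous part of degree $j$ of $f$. As $f\ge0$, the form $f_5$ vanishes at the real zeros of $f_4$.

If $f_4$ has infinitely many real projective zeros, then $x^2\mid f_4$ in suitable coordinates, or $f_4=c^2$ with $c$ as in model IV. In the first case $x\mid f_5$, and model II is adapted. In the second case $f_5=2ck$ for a cubic $k$, and model IV is adapted, with $q=(w+k)^2+f_6-k^2$.

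Otherwise $f_4$ has finitely many zeros, one of them of order $4$. So $f_4$ is a positive definite binary form $f_4(x,y)$ in suitable coordinates. The only possible monomials of $f$ of weight less than $12$ in model III are $z^5$, $z^4x$ and $z^4y$. They do not occur, because the lowest weighted part of $f$ is nonnegative. Thus model III is adapted. ∎

Fix such a model. In model II, $q$ has the form $q_2(y,z)x^2+q_4(y,z)x+q_6(y,z)$. It vanishes at the *vertex* $(1,0,0)$, where the stabilizer $\{\pm1\}$ acts on the slice by $(t,u,v)\mapsto-(t,u,v)$. The real points near $(-1,0,0)$ correspond to the purely imaginary points of this slice.

In model III, $q=f_4(x,y)+z^3q_2(x,y)+\gamma z^6$. Here $\gamma>0$, since otherwise the Hessian would vanish at $(0,0,1)$. In all models, every zero other than the vertex has trivial stabilizer.

**Lemma 2.6.** *At each zero $p$, the germ $F$ is a sum of squares in $\mathcal O_p$. At the vertex it is a sum of squares of odd germs.*

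*Proof.* We may assume $\partial_u^2F(p)>0$. Solving $\partial_uF=0$ gives
$$F=U\,(u-\phi(t,v))^2+F_0(t,v),$$
with $U$ a positive unit and $F_0\ge0$. The first assertion follows from [BR75].

At the vertex, $F=t^{-6}f(t^2,tu,tv)$ is even and $F(it,iu,iv)\le0$. Hence $\phi$ is odd, $U$ and $F_0$ are even, and $F_0(it,iv)\le0$. Also $F_0\ne0$, since $f$ is positive.

Let $\iota$ be the antipodal map. A complex branch of $\{F_0=0\}$ that is fixed by conjugation has real points, across which its equation changes sign. It therefore has even multiplicity. Using imaginary points, the same holds for a branch fixed by conjugation composed with $\iota$. So the divisor of $F_0$ is $D+\overline D$ for some $\iota$-stable $D$.

Choose an even or odd equation $\alpha$ of $D$, and absorb the square root of an even positive unit. Then $F_0=\alpha\bar\alpha=\alpha_1^2+\alpha_2^2$, where $\alpha_1,\alpha_2$ have the parity of $\alpha$. If they were even, we would have $F_0(it,iv)\ge0$ and so $F_0=0$. Hence they are odd. ∎

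Let $\mathcal J_p\subset\mathcal O_p$ be generated by the germs squared in Lemma 2.6, together with $t^M$ for a large odd $M$. Then $F\in\mathcal J_p^2$. By the Łojasiewicz inequality, every $\eta\in\mathcal J_p$ satisfies $|\eta|^2\lesssim|F|$ at real points of the slice. At the vertex this also holds at imaginary points. We now generate these ideals by elements of $\mathcal R_m$.

*Step 1. The ideals on $t=0$.* In suitable local coordinates, $q=u^2+v^{2j}$ at $p$. Any vector of germs whose squares sum to $q$ has the form $u\boldsymbol\alpha+v^j\boldsymbol\beta(v)$, with $\boldsymbol\alpha(0),\boldsymbol\beta(0)$ orthonormal. Its entries therefore generate $I_p=(u,v^j)$. In particular $\mathcal J_p$ restricts to $I_p$.

*Step 2. A complete intersection.* The form $q$ is a sum of squares of elements of $G_m$. In model I this is Hilbert's theorem. In model II it follows from [CLR80, §7]: a nonnegative bivariate polynomial that is quadratic in one variable is SoS. In models III and IV, one completes the square and is left with a nonnegative binary form, after parametrizing the conic in model IV.

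Let $T\subset G_m$ be the space of forms lying in every $I_p$. By Step 1, $T$ generates each $I_p$. We claim that its common complex zeros form finitely many orbits. In model IV this holds because $T$ contains $w+k$ and a nonzero cubic in $x,y,z$.

In models I–III, let $d$ be the greatest common divisor of $T$. Its real zeros are zeros of $q$, but it cannot vanish at one of these, since $I_p$ has finite colength. If $d$ were nonconstant, it would thus contain a pure power of each variable. Replacing the factor $d$ by these powers would give elements of $T$ without a common factor, a contradiction.

Consequently, two general elements $a,b\in T$ form a regular sequence and generate each $I_p$.

*Step 3. Interpolation.* The first local cohomology of $G/(a,b)$ vanishes in degrees $>2m-\kappa$, hence in degrees $\ge m$. So a form of any degree $j\ge m$ can be prescribed independently on the components of the scheme $\{a=b=0\}$. At a zero $p$ this allows any class modulo $I_p$, with the parity of $j$ at the vertex.

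The only possible common zero of $G_m$ is the vertex of model II. Hence some element of $T$ is nonzero on all the remaining components. Thus $T$ has no common complex zeros besides the zeros $p$.

*Step 4. Lifting.* Let $H_0\in T$. For each $p$, let $\eta_p\in\mathcal J_p$ restrict to $H_0$, with $\eta_p$ odd at the vertex. We claim that $H_0$ lifts to some $H\in\mathcal R_m$ with $H\equiv\eta_p$ modulo $t\mathcal J_p$ for all $p$.

Suppose that $H-\eta_p\equiv t^jr_p$ modulo $t\mathcal J_p$, as is the case for $j=1$ with any lift. At the vertex we may take $r_p$ of the parity of $m+j$. Step 3 gives $H'\in\mathcal R_{m+j}$ with $H'\equiv r_p$ modulo $(t)+\mathcal J_p$ for all $p$. Replacing $H$ by $H-t^jH'$ increases $j$ by one. The claim follows when $j>M$.

Apply the claim first to a basis of $T$. Then apply it to $H_0=0$, with $\eta_p\in\mathcal J_p\cap(t)$ at one zero and $\eta_{p'}=0$ at the others. By Nakayama's lemma we obtain $H_1,\dots,H_N\in\mathcal R_m$ that generate every $\mathcal J_p$ and have no other common zero on $t=0$, apart from the origin.

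*Step 5. The inequalities.* The ratio $|F|/|\mathbf H|^2$ is invariant under $\mathbb C^*$. It is bounded near each nonzero point of $t=0$: either $\mathbf H\ne0$ there, or $F\in\mathcal J_p^2$. Likewise, the inverse ratio is bounded on the real points near each nonzero real point of $t=0$.

Every point near the origin of $\mathbb C^3$, other than $0$, is $\nu(t,X)$ with $t>0$ small and $X$ in a fixed compact set avoiding the origin. For real points one can take $X$ real. Write $H_i=t^{-m}\nu^*a_i$. By compactness, $|\mathbf a|^2\lesssim f$ at real points and $|f|\lesssim|\mathbf a|^2$ at complex points. This is condition 3, and Theorem 2.1 concludes the proof. ∎

## 3 Applications to Polynomial Optimization

### 3.1 Exactness criteria

**Theorem 3.1.** *Assume (R) and $(I_{n/2-1})$, and let $\mathbf p=(\Pi\mathbf g,\pm\mathbf h)$. The following are equivalent:*

1. *the MoM relaxation is exact;*
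2. *the MoM relaxation has finite convergence;*
3. *$f-f^*\in\mathcal Q(\mathbf p)$;*
4. *$f-f^*\in\mathcal D(f)$.*

**Theorem 3.2.** *Assume (R) and $(I_{n/2-6/7})$, and let $\mathbf p=(\Pi\mathbf g,\pm\mathbf h)$. Then the MoM relaxation is exact and $f-f^*\in\mathcal Q(\mathbf p)$.*

**Theorem 3.3.** *Theorems 3.1 and 3.2 remain true for $\mathbf p=(\mathbf g,\pm\mathbf h)$, provided that $\mathcal Q(\mathbf p)$ is Archimedean and, at each minimizer, at most one active inequality has a zero Lagrange multiplier.*

The provisos of Theorem 3.3 hold for every objective on a sphere or a ball. The multiplier condition also holds under strict complementarity.

### 3.2 From germs to moments

We prove the three theorems together. Write $Q=\mathcal Q(\mathbf p)$ and normalize $f^*=0$. The module $Q$ is Archimedean, by Schmüdgen's theorem [Smü91] or by hypothesis. We use three known results.

- $\overline{\mathcal Q_d(\mathbf p)}\subset Q+\sqrt[\mathbb R]{Q\cap-Q}\subset Q+\mathcal I(S)$ for every $d$ [BM20, Theorem 2.2].
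- An Archimedean quadratic module contains every polynomial that is strictly positive on the set it defines [Put93].
- If $P\ge0$ on $S$ and $P\in Q+(P^2)$, then $P\in Q$ [Sch05], [Mar08, Chapter 9].

Conditions 1 and 3 each imply condition 2. Under condition 2, $f$ is nonnegative on some $\mathcal L_{2d}(\mathbf p)$. For functionals with $\langle\sigma|1\rangle=0$, this is seen by adding the evaluation at a minimizer. By duality $f\in Q+\mathcal I(S)$, and condition 4 follows.

*Local certificates.* Near a minimizer $\xi$, take coordinates $(t_1,\dots,t_k,x)$ on $\{\mathbf h=0\}$, where the $t_i$ are the active inequalities. Let $\pi(y,x)=(y_1^2,\dots,y_k^2,x)$. Then $F=\pi^*f$ is a positive germ in $n$ variables, and $\pi^*\mu\asymp dy\,dx$.

Each $\pi^*g_A$ is a square $\gamma_A^2$, and $\gamma_A\,\pi^*J_A\subset J(F)$. So condition 4 gives $F\in J(F)^2$. Under $(I_{n/2-6/7})$, the same membership follows from Theorem 2.2. It remains to deduce conditions 1 and 3 from these memberships and $(I_{n/2-1})$.

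Let $b_1,\dots,b_l$ generate the vanishing ideal $I$ of the minimizers. Scale them so that $\theta=\sum b_i^2\le1/2$ on $S$. By the Łojasiewicz inequality, $f\ge4\theta^N$ on $S$ for a large power $N$ of $2$.

The germ $F'=\pi^*(f-2\theta^N)$ satisfies $F'\asymp F$ and $F'\in J(F')^2$. By Theorem 2.1 it is SoS. Averaging over the signs of the $y_i$ gives
$$f-2\theta^N=\sum_{A\subset\{1,\dots,k\}}s_A\prod_{i\in A}t_i\tag{3}$$
near $\xi$ on $\{\mathbf h=0\}$, where the $s_A$ are sums of squares of analytic germs.

For Theorem 3.3, restrict (3) to the face on which the $t_i$ with positive multipliers vanish. At most one $t_i$ remains. The difference between $f-2\theta^N$ and this restriction is $\sum U_it_i$, summed over the positive multipliers. The $U_i$ are positive units, hence squares. So in this case (3) can be chosen without products of distinct $t_i$.

*A global certificate.* Approximate the germs in (3) by polynomials, simultaneously at all minimizers. We get $f-2\theta^N\in Q+e$ for some $e\in I^{2N+2}$.

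By polarization, $e=\sum e_jc_j^2$, where each $c_j$ is a sum or difference of two products of $N+1$ of the $b_i$. For large $C$, the polynomial $C\theta^{N+1}-c_j^2$ is SoS and $C+e_j\in Q$. Hence $e+C'\theta^{N+1}\in Q$ for some $C'$. With $P=f-\theta^N$, this gives
$$P-\theta^N(1-C'\theta)\in Q .$$

The polynomial $P$ is nonnegative on $S$ and vanishes there only at the minimizers. So $1-C'\theta$ equals $1$ on the set defined by $Q+(P^2)$, and therefore belongs to $Q+(P^2)$. As $\theta^N$ is a square, $P\in Q+(P^2)$. We conclude that
$$f-\theta^N\in Q.\tag{4}$$
This proves condition 3, and with it finite convergence.

*Exactness.* Fix $k$, let $d$ be large, and let $\sigma$ minimize (2). By (4), $\langle\sigma|\theta^N\rangle=0$. Repeated use of the Cauchy–Schwarz inequality gives $\langle\sigma|\theta\rangle=0$. Hence $\langle\sigma|b_i^2\rangle=0$ for all $i$, and $\sigma$ vanishes on the elements of $I$ of degree at most $k$.

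So, for $k$ large, $\sigma$ agrees in degree $\le k$ with a linear combination of evaluations at the minimizers. Its coefficients are the values of $\sigma$ on squares of interpolation polynomials. They are therefore nonnegative, and they sum to $1$. ∎

## 4 Examples

In both examples $n\ge3$, the set $S$ is the ball of radius $1/2$ in $\mathbb R^n$, and
$$f=f_0(x,y,z)+X_4^2+\dots+X_n^2 ,$$
with the origin as its only minimizer. If $\lambda>0$ and $f_0^{-\lambda}$ is integrable, integration in $X_4,\dots,X_n$ shows that $(I_{\lambda+(n-3)/2})$ holds. Finite convergence would give $f\in Q+\mathcal I(S)=Q$. By restriction, $f_0$ would then be a sum of squares of analytic germs.

**Example 4.1** (The exponent $n/2-1$). Let $f_0$ be a positive definite ternary sextic that is not SoS [Hil88]. The ideal $J_\emptyset$ contains $X_4,\dots,X_n$ and all cubic monomials in $x,y,z$. Hence $f\in\mathcal D(f)$.

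The function $f_0^{-\lambda}$ is locally integrable for $\lambda<1/2$, so $(I_\lambda)$ holds for every $\lambda<n/2-1$. Taking initial forms shows that $f_0$ is not a sum of squares of germs. Thus there is no finite convergence, and Theorem 3.1 fails for every smaller exponent.

**Example 4.2** (The exponent $n/2-6/7$). Let $P(x,y)$ be a positive definite quartic with $P\le(x^2+y^2)^2$, and put
$$h=x^2+y^2-z^3,\qquad f_0=h^2+z\,P(x,y).$$
The example exploits the failure of nonnegative germs to be SoS on certain real double points, studied by Fernando [Fer02].

Let $\rho=(x^2+y^2+|z|^3)^{1/6}$. For $z\le0$ we have $h=\rho^6$ and $|z|P\le h^2/2$. Where $|h|\le\rho^6/2$ we have $zP\asymp\rho^{14}$. It follows that $f_0\asymp h^2+\rho^{14}$ on $S$.

In weighted polar coordinates with $h=\rho^6\eta$, we get for $\lambda>1/2$
$$\int f_0^{-\lambda}\asymp\int_0^1\rho^{7-12\lambda}\int_{-1}^1(\eta^2+\rho^2)^{-\lambda}\,d\eta\,d\rho\asymp\int_0^1\rho^{8-14\lambda}\,d\rho .$$
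This is finite exactly when $\lambda<9/14$. Hence $(I_\lambda)$ holds for every $\lambda<n/2-6/7$, and Theorem 3.1 applies. We claim that *the relaxation is exact if and only if $x^2+y^2$ divides $P$.*

If $P=(x^2+y^2)P_2$, then $f_0=h^2+h\cdot zP_2+z^4P_2$. The polynomials $h$, $zP_2$, $z^2x$ and $z^2y$ lie in $J_\emptyset$. So $f\in\mathcal D(f)$, and the relaxation is exact.

Conversely, suppose that $f_0=\sum a_i^2$ near the origin. Substitute $(x,y,z)=(t^3\cos\vartheta,t^3\sin\vartheta,t^2)$, so that $f_0=t^{14}P(\cos\vartheta,\sin\vartheta)$. Each $a_i$ is then $O(t^7)$, and its coefficient of $t^7$ comes only from the monomials $z^2x$ and $z^2y$. Therefore $P$ agrees on the unit circle with a quadratic form, and $x^2+y^2$ divides $P$.

In particular, finite convergence fails for
$$f_0=(x^2+y^2-z^3)^2+z(x^4+y^4).$$
So Theorem 3.2 fails for every exponent smaller than $n/2-6/7$.
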